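# THE PRICE OF EFFICIENCY IN ONLINE ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) gave a polynomial-time learner for online isotonic regression whose regret is within a constant factor of minimax on every finite poset. We show that such a factor is unavoidable for squared loss and log loss, assuming the randomized Gap Exponential Time Hypothesis. For some $\varepsilon_0>0$, no learner running in time $2^{\varepsilon_0 n}$ comes within a factor $1+\varepsilon_0$ of the minimax regret on all $n$-point posets of height four. Approximating the minimax regret itself within some constant factor is NP-hard.

The obstacle is not the hardness of computing exponential weights. For every $\varepsilon>0$ we construct a learner whose expected regret against the grid-valued isotonic functions, on every fixed sequence, is at most $1+\varepsilon$ times the bound of exponential weights. The earlier factor was 11.3. For fixed $\varepsilon$, our learner runs in polynomial time on posets of bounded height and in quasi-polynomial time on all posets.

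## 1 INTRODUCTION

In online isotonic regression, a learner predicts labels at the points of a known partially ordered set, one query at a time. It competes with the best order-preserving function chosen in hindsight. Kotłowski, Koolen and Malek (2016) introduced the problem on chains and asked for efficient algorithms on partial orders. Wang (2026) treated product orders.

Anonymous (2026) determined the minimax regret on every finite poset, up to absolute constants, and attained it in polynomial time. That argument gives up a constant twice. It first replaces the optimal strategy by exponential weights over the isotonic functions with values in a grid. Since this algorithm is #P-hard to run exactly, it then replaces exponential weights by randomly perturbed minimum cuts. An inequality called Gibbs domination bounds the cost of the second replacement by a factor below 11.3.

> *Can an efficient learner come arbitrarily close to the guarantee of exponential weights, and can it come arbitrarily close to the minimax regret?*

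On posets of bounded height the first answer is yes. Under a standard complexity hypothesis the second is no, even if subexponential time is allowed.

### 1.1 Our Results

Our results concern squared loss and log loss.

The lower bound holds on posets of height four, at horizons proportional to the number $n$ of points. Under randomized Gap-ETH, every learner within a factor $1+\varepsilon_0$ of minimax needs time $2^{\Omega(n)}$ (Theorem 1). The hard sequences are labeled without error by a binary isotonic function. The same construction shows that the minimax regret has no polynomial-time approximation scheme unless P = NP (Theorem 2).

The hardness comes from the horizon. Order constraints favor agreement between points, which is why minimum cuts can optimize over them. An adversary with few rounds, however, must decide which points are worth querying. We exhibit a six-point poset on which this decision makes the value of the game favor *disagreement*. Copies of it encode Max-Cut.

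On the positive side, we construct a potential for which both constants of Gibbs domination are arbitrarily close to one, for score changes that are monotone in the level (Theorem 3). It yields a horizon-free learner whose expected regret is at most $1+\varepsilon$ times the bound of exponential weights (Theorem 4). On a poset of height $h$, the exponent of its running time is $O(\varepsilon^{-8}\log^4(2h))$.

### 1.2 Related Work

Frances & Litman (1998) and Manurangsi & Rubinstein (2017) proved hardness results for optimal mistake bounds. They concern general classes listed explicitly, for which quasi-polynomial time suffices. Hazan & Koren (2016) proved lower bounds for learners restricted to an optimization oracle. Our lower bound is exponential and concerns the isotonic class itself, where constant-factor optimality takes polynomial time. We know of no earlier result excluding $(1+\varepsilon)$-minimax learners for this class. The quantity $D$ of Section 3 is twice the randomized Littlestone dimension of Filmus et al. (2023).

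Exponential weights can be simulated by approximately counting order ideals. That problem is equivalent to #BIS, counting independent sets in bipartite graphs (Dyer et al., 2004). Liu & Yin (2026) approximate #BIS on $n$ vertices in time $\exp(\widetilde O(n^{1/3}))$; see also Narang (2026). Theorem 4 is faster because it reproduces the regret bound of exponential weights without reproducing its predictions.

We take from Anonymous (2026) the encoding by cells, the Gumbel potential, and the passage from a curvature bound to domination and then to regret. These build on Hazan & Jaakkola (2012) and Abernethy et al. (2015). Our alternation of Gaussian averages and penalized maxima discretizes the variational formula of Boué & Dupuis (1998). Varying a uniform external field to control correlations is a standard device for ferromagnets (see Chatterjee, 2015). The new steps are a pointwise bound on the curvature created by discretization (Lemma 7) and a way to pay for the uniform fields that remove it (Lemma 8).

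## 2 PRELIMINARIES

**Protocol and losses.** The poset $P$ has $n$ points, and its longest chain has $h$ points. The class $\mathcal F_P$ consists of the order-preserving maps $P\to[0,1]$. In round $t$ the learner sees $x_t\in P$, predicts $\hat y_t\in[0,1]$, and then sees $y_t\in[0,1]$. Its regret is

$$R_T=\sum_{t\le T}\ell(\hat y_t,y_t)-\min_{f\in\mathcal F_P}\sum_{t\le T}\ell(f(x_t),y_t).$$

The minimax regret $R_T^*(P,\ell)$ is the least bound on $\mathbb ER_T$ that a randomized learner can guarantee for all fixed sequences.

The loss is either squared loss $(p-y)^2$, for which we put $\eta=2$, or log loss $-y\log p-(1-y)\log(1-p)$, for which $\eta=1$. We write $\ell_0=\ell(1/2,0)$. Logarithms are natural.

**Grids and cells.** For a grid $G=\{z_0<\dots<z_K\}\subseteq[0,1]$ with $K\ge1$, let $\mathcal F_G=\mathcal F_P\cap G^P$ and $H_P(K)=\log|\mathcal F_G|$. Exponential weights has regret at most $H_P(K)/\eta$ against $\mathcal F_G$ (Appendix A).

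A cell is a pair $(x,j)\in P\times\{1,\dots,K\}$, and the cells with a given $x$ form a column. Put $N=nK$. We encode an isotonic $F\colon P\to\{0,\dots,K\}$ by the vector $s^F$ with $s^F_{x,j}=\mathbf 1\{F(x)\ge j\}$. These vectors form a sublattice $\mathcal S$ of $\{0,1\}^N$. Each $\pi\in\operatorname{conv}\mathcal S$ defines a *level distribution* at $x$, under which the level is at least $j$ with probability $\pi_{x,j}$.

**The hypothesis.** Randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) asserts the following for some constants $c,C>0$. On 3-CNF formulas with $m$ variables and at most $Cm$ clauses, no randomized $O(2^{cm})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a $c$ fraction of the clauses.

The gap-preserving reduction to Max-Cut has linear size (Papadimitriou & Yannakakis, 1991). After padding with isolated vertices, the hypothesis therefore gives an $\alpha>0$ with this property:

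> **(H)** On multigraphs with $m$ vertices and at most $m$ edges, no randomized $O(e^{\alpha m})$-time algorithm finds a cut of size at least $\mathrm{OPT}-\alpha m$ with probability $2/3$.

By the PCP theorem (Arora et al., 1998), estimating OPT on such graphs within $\alpha' m$ is NP-hard for some $\alpha'>0$.

## 3 THE CONSTANT FACTOR IS NECESSARY

This section states the lower bounds, gives the construction and outlines the argument. Appendix B contains the proofs.

**Theorem 1 (Near-Minimax Learning Takes Exponential Time).** *Let $\ell$ be squared loss or log loss, and assume randomized Gap-ETH. There is $\varepsilon_0>0$ such that no randomized learner, given $P$ and $T$ and running in total time $2^{\varepsilon_0n}\operatorname{poly}(n)$, guarantees*

$$\mathbb ER_T\le(1+\varepsilon_0)\,R_T^*(P,\ell)$$

*for all posets of height at most four and all $T\le n$. This remains true if the guarantee is required only on sequences labeled by a binary isotonic function.*

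**Theorem 2 (Hardness of the Minimax Value).** *For each of the two losses there is $\varepsilon_1>0$ such that, unless P = NP, no polynomial-time algorithm approximates $R_T^*(P,\ell)$ within a factor $1+\varepsilon_1$ for all posets of height at most four and all $T\le n$.*

**Definition 1 (The Poset of a Graph).** The poset $Y_{a,b}$ has a two-point chain as its stem. Above the stem lie two mutually incomparable chains of $a$ and $b$ points.

Let $\Gamma$ be a multigraph on $\{1,\dots,m\}$ with at most $m$ edges, and let $B,B'$ be positive integers. The poset $P_\Gamma$ is generated by the following points and relations.

- Each vertex $i$ has an *anchor* $o_i$.
- Each edge $ij$ has $B$ *forks*. A fork is a copy of $Y_{2,2}$ with one maximal point above $o_i$ and the other above $o_j$.
- Each edge $ij$ has $B$ *inverted forks*. An inverted fork is a reversed copy of $Y_{2,2}$ with one minimal point below $o_i$ and the other below $o_j$.
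- Each vertex $i$ has $B'$ *probes*. A probe is a three-point chain whose bottom is below $o_i$ and whose top is above $o_i$.

Every point above an anchor is maximal, and every point below one is minimal. Hence $P_\Gamma$ has height at most four. It has $n\le(1+12B+3B')m$ points.

*Sketch of the proofs.* Charge the adversary $\ell_0-\gamma$ per round, for a small $\gamma$. At this price, only points whose labels are still undetermined are worth querying. The net value of the game on a small poset $R$ is then $\gamma D(R)+O(\gamma^2)$. Here $D(R)$ is the largest expected number of undetermined points that can be queried when the labels are fair coins.

Fixing the two anchors of a fork leaves $Y_{2,2}$, $Y_{2,1}$ or $Y_{1,1}$. These posets have 11, 8 and 6 ideals. Counting favors equal anchors, since $11\cdot6>8^2$. The game favors unequal anchors, since

$$D(Y_{2,2})+D(Y_{1,1})\le\tfrac{27}8+\tfrac52<6\le2D(Y_{2,1}).$$

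The anchor values that allow the most regret are therefore the large cuts of $\Gamma$.

The adversary opens by querying the middle points of the probes, whose labels are slightly biased toward the anchor values. A nearly minimax learner must anticipate these biases. If we feed it labels drawn from its own predictions, it generates a nearly maximum cut with probability at least $e^{-\alpha m/2}$. Repetition then contradicts (H).

## 4 MATCHING EXPONENTIAL WEIGHTS

### 4.1 The Staged Potential

For scores $\theta\in\mathbb R^N$ and independent centered standard Gumbel variables $g_{x,j}$, $0\le j\le K$, let

$$\Phi(\theta)=\mathbb E\max_F\Big\{\langle\theta,s^F\rangle+\sum_xg_{x,F(x)}\Big\}.$$

This is the potential of Anonymous (2026) for the partition into columns. For $c>0$ define

$$\mathsf C_cV(\theta)=\max_{u\in\mathbb R^N}\Big\{V\big(\theta+c(u-\tfrac12\mathbf 1)\big)-\tfrac c2|u|^2\Big\}.$$

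If $V(\theta)=\langle\theta,s\rangle$ with $s\in\mathcal S$, the expression in braces is $\langle\theta,s\rangle-\frac c2|u-s|^2$. So $\mathsf C_c$ makes the maximizer announce a forecast $u$ of its final choice and pay for the error.

**Definition 2 (Staged Potential).** Let $\varepsilon\in(0,1/2]$ and $\varrho=\varepsilon/(hK)$. Let $r$ be the least integer with $\tau:=(2^r-1)\varrho\ge8\log(3/\varrho)$, and put

$$A=4r/\varepsilon,\qquad b=\big\lceil512A^2\varepsilon^{-2}\log(\tau/\varrho)\big\rceil,\qquad L=rb=O\big(\varepsilon^{-4}\log^4(hK/\varepsilon)\big).$$

Divide the stages $1,\dots,L$ into $r$ consecutive epochs of $b$ stages. Epoch $i$ has duration $t_i=2^{i-1}\varrho$. A stage $j$ in that epoch has

$$\Delta_j=t_i/b,\qquad c_j=(1+\varepsilon)\Delta_j,\qquad \xi_j=\sqrt{\Delta_j}\,Z_j+A\Delta_j\zeta_j\mathbf 1.$$

Here $Z_j$ is standard Gaussian in $\mathbb R^N$, the scalar $\zeta_j$ has density $e^{-|z|}/2$, and all these variables are independent. With $\mathsf N_jV(\theta)=\mathbb EV(\theta+\xi_j)$, set

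$$W_L=\mathsf N_L\Phi,\qquad W_j=\mathsf N_j\mathsf C_{c_{j+1}}W_{j+1},\qquad\Psi=W_1.$$

The function $\Psi$ is smooth, with gradient in $\operatorname{conv}\mathcal S$. Let $\mu_x(\theta)$ be the level distribution of $\nabla\Psi(\theta)$ at $x$. For $a\in\mathbb R^{K+1}$ with $a_0=0$, let $\theta+_xa$ be $\theta$ with $a_j-a_{j-1}$ added to each $\theta_{x,j}$.

### 4.2 Nearly Exact Gibbs Domination

**Theorem 3 (Gibbs Domination with Constants near One).** *For every finite poset, every $K\ge1$ and every $\varepsilon\in(0,1/2]$, the following hold.*

*(a) $\Psi(\theta)\ge\langle\theta,s\rangle$ for all $\theta$ and all $s\in\mathcal S$, and $\Psi(0)\le(1+4\varepsilon)H_P(K)$.*

*(b) If $a$ is nondecreasing or nonincreasing and $a_0=0$, then for all $\theta$ and $x$,*

$$\Psi(\theta+_xa)-\Psi(\theta)\le\frac1\kappa\log\sum_{j=0}^K\mu_{x,j}(\theta)e^{\kappa a_j},\qquad\kappa=1+2\varepsilon.$$

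*(c) For $\delta\in(0,1/2)$, one minimum cut on a random network of size $(NL/\delta)^{O(L)}$ estimates $\Psi(\theta)$ within $\delta$, with probability at least $1-\delta$.*

*Sketch of the proof.* Gaussian averaging lowers the curvature relative to the variance of the level distribution, and $\mathsf C_c$ raises it. The two effects cancel to first order. The remainder can be large, because the optimal forecast can jump.

Supermodularity bounds this remainder by the increase in the row sums of the Hessian, and these increases telescope over the stages. The row sums are derivatives of the gradient in the direction $\mathbf 1$, so the common shifts $\zeta_j\mathbf 1$ control them.

A common shift affects all $N$ cells, and $N$ may be far larger than $H_P(K)$. However, a centered shift benefits the maximizer only on cells that it has not yet decided. The surplus $\varepsilon\Delta_j$ in the forecast penalties of the preceding epoch pays for that benefit. Appendix C gives the details.

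### 4.3 The Learner

**Theorem 4 (Matching Exponential Weights).** *Let $\ell$ be squared loss or log loss, and let $\varepsilon\in(0,1]$. Let $G$ be a rational grid of $K+1$ levels, contained in $(0,1)$ in the case of log loss. For every finite poset $P$ there is a horizon-free randomized learner whose expected regret against $\mathcal F_G$, on every fixed sequence and at every horizon, is at most*

$$(1+\varepsilon)\,\frac{H_P(K)}\eta.$$

*Up to a factor polynomial in the input bit lengths, round $t$ takes time $(2nKt/\varepsilon)^{O(\varepsilon^{-8}\log^4(2h))}$.*

For squared loss on the uniform grid, rounding the comparator costs at most $T/(4K^2)$ (Anonymous, 2026, Lemma 2). The learner therefore satisfies $\mathbb ER_T\le(1+\varepsilon)H_P(K)/2+T/(4K^2)$.

## 5 DISCUSSION

On posets of height four, the guarantee of exponential weights can be approached in polynomial time. Under randomized Gap-ETH, approaching the minimax regret takes exponential time.

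The constant $\varepsilon_0$ is small and depends on the hypothesis. We do not determine the best efficiently attainable factor, and our hard instances have $T=\Theta(n)$. Theorem 4 has a large exponent and bounds only the expected regret on fixed sequences. Whether it can be made polynomial on posets of unbounded height remains open.

## A TOOLS

**Mixability.** Both losses are $\eta$-mixable for binary labels (Vovk, 1998). For a distribution $\mu$ over predictions $z$, put

$$\operatorname{mix}_y=-\eta^{-1}\log\mathbb E_\mu e^{-\eta\ell(z,y)}.$$

Let $\operatorname{sub}(\mu)$ be $\mathbb E_\mu z$ for log loss and $(1+\operatorname{mix}_0-\operatorname{mix}_1)/2$ for squared loss. Then

$$\ell(\operatorname{sub}(\mu),y)\le\operatorname{mix}_y\qquad(y=0,1).\tag{1}$$

With this prediction rule and a prior $\nu$, exponential weights loses at most $\eta^{-1}\log(1/\nu_E)$ more than expert $E$.

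**Lemma 1 (Binary Labels Suffice).** *A bound on the expected regret against a class, valid for all fixed sequences with binary labels, can also be attained for labels in $[0,1]$.*

*Proof.* Give the learner independent labels $\tilde y_t\sim\operatorname{Ber}(y_t)$. For both losses, $\ell(p,y)-\ell(p',y)$ is affine in $y$. The prediction $\hat y_t$ is independent of $\tilde y_t$. The expected regret against each fixed comparator of finite loss is therefore unchanged. □

## B HARDNESS

We first solve the game with a price per round on small posets. We then combine these games on $P_\Gamma$.

Let $\gamma>0$ be a sufficiently small rational constant, in particular at most $1/70$, and put $\lambda=\ell_0-\gamma$. For $|a-a'|<1$ define

$$\Lambda(a,a')=\min_p\max\{\ell(p,0)+a,\ \ell(p,1)+a'\}.$$

The minimizer $p(a,a')$ makes the two terms equal. Direct calculation gives:

| loss | $p(a,a')$ | $\Lambda(a,a')$ |
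|---|---|---|
| squared | $(1+a'-a)/2$ | $\frac14+\frac{a+a'}2+\frac{(a-a')^2}4$ |
| log | $e^{a'}/(e^a+e^{a'})$ | $\log(e^a+e^{a'})$ |

In both cases $\Lambda(a,a')-\ell_0-(a+a')/2$ is nonnegative and $O((a-a')^2)$.

For $z\in R$, let $R_z^0$ be $R$ without $z$ and the points below it. Let $R_z^1$ be $R$ without $z$ and the points above it. These are the points left undetermined by the labels 0 and 1 at $z$. Put $v(\emptyset)=D(\emptyset)=0$ and

$$v(R)=\max_{z\in R}\Lambda\big(v(R_z^0),v(R_z^1)\big)-\lambda,\qquad D(R)=1+\max_{z\in R}\frac{D(R_z^0)+D(R_z^1)}2.$$

For $|R|\le6$, induction gives $v(R)\ge0$ and $v(R)=\gamma D(R)+O(\gamma^2)$. Reversing the order leaves $v$ unchanged.

**Lemma 2 (The Priced Game).** *Let $|R|\le6$.*

*(a) Some deterministic learner has regret at most $v(R)+\lambda t$ against $\mathcal F_R$ on every binary sequence of every length $t$.*

*(b) There is a random sequence of random length $S\le|R|$, labeled by a binary isotonic function, whose conditional label means $p_t=1/2+O(\gamma)$ satisfy $\sum_{t\le S}\ell(p_t,y_t)=v(R)+\lambda S$ on every realization.*

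*Proof.* Both players follow the recursion. A query outside the undetermined set wastes enough of the price to cover all later play.

(b) While the undetermined poset $R'$ is nonempty, query a point $z$ attaining the maximum in $v(R')$. Draw its label with mean $p(v(R'^{\,0}_z),v(R'^{\,1}_z))$. For either label, $\ell(p_t,y_t)$ equals $\lambda$ plus the decrease of $v$. Sum over the rounds.

(a) We use the numerical facts

$$\ell(\tfrac58,1)\le\ell_0-\tfrac1{10},\qquad\ell(\tfrac58,0)\le2\ell_0-\tfrac1{10},\tag{2}$$

and the inequality $\ell(p,1)+\ell(p',0)\ge2\ell_0$ for $p\le p'$.

As long as each query $z$ lies in the undetermined poset $R'$, predict $p(v(R'^{\,0}_z),v(R'^{\,1}_z))$. The loss over $t$ such rounds is at most $v(R)+\lambda t$.

Consider the first query $z\notin R'$. By symmetry, suppose that $z\succeq z'$ for an earlier query $z'$ with label 1. Predict $5/8$. If the label is 1, the loss is at most $\ell_0-1/10$. If it is 0, every isotonic comparator has paid at least $2\ell_0$ on these two rounds. In either case, if this is round $t$, the regret so far is at most $v(R)+\lambda t+\gamma-1/10$.

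Group the later visits to each point into consecutive pairs. Predict $1/2$ on the first visit of a pair. On the second, predict $5/8$ or $3/8$ according as the first label was 1 or 0. By the same calculation, a complete pair contributes regret at most $2\ell_0-1/10\le2\lambda$. At most six pairs are incomplete, and each contributes at most $\lambda+\gamma$. Since $7\gamma\le1/10$, the claim follows. □

**Lemma 3 (Forks Favor Disagreement).** *For small $\gamma$,*

$$\beta:=2v(Y_{2,1})-v(Y_{2,2})-v(Y_{1,1})\ge\gamma/10.$$

*Proof.* We bound $D$ by a concave function of the number $\iota(R)$ of ideals. Let $\phi$ interpolate $\log_2$ linearly between consecutive powers of two. It is concave, and $\phi(2y)=\phi(y)+1$. Since $\iota(R)=\iota(R_z^0)+\iota(R_z^1)$, induction gives $D(R)\le\phi(\iota(R))$.

The poset $Y_{a,b}$ has $2+(a+1)(b+1)$ ideals. Hence $D(Y_{2,2})\le\phi(11)=27/8$ and $D(Y_{1,1})\le\phi(6)=5/2$.

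In $Y_{2,1}$, query the lower point of the longer branch. Label 0 leaves two incomparable points, and label 1 leaves a three-point chain. Both have $D=2$, so $D(Y_{2,1})\ge3$. Therefore $\beta\ge\gamma/8-O(\gamma^2)$. □

Fix $\sigma\in\{0,1\}^m$. If $\sigma_i=1$, call $o_i$ and the points above it *high*. If $\sigma_i=0$, call $o_i$ and the points below it *low*. The high points form an upward closed set, and the low points form a disjoint downward closed set.

Every relation through an anchor has a high or a low endpoint. The remaining points therefore form mutually incomparable *pieces*, one for each fork, inverted fork and probe. Any binary isotonic functions on the pieces extend to $P_\Gamma$, with value 1 on the high points and 0 on the low points.

A probe always leaves a two-point chain. Up to reversal, a fork and an inverted fork of the same edge leave two copies of $Y_{2,1}$ if $\sigma$ cuts the edge. Otherwise they leave $Y_{2,2}$ and $Y_{1,1}$. Let $\mathcal C_k$ be the set of assignments that cut exactly $k$ edges. For $\sigma\in\mathcal C_k$, the values $v$ of the pieces sum to

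$$V_k=V_0+B\beta k.$$

Fix strategies as in Lemma 2(b), mirrored on reversed pieces. On a probe, start at its middle point. This is optimal because the two queries on a two-point chain have equal value by symmetry. The total expected length of these games is an affine function $\tau_k$ of $k$. Let $T_k$ be an integer within one of $\tau_k$.

For $k$ between zero and the number of edges, $T_k$ is computable in polynomial time. For large $m$ it satisfies $mB'\le T_k\le n$. Below, the constants in $O(\sqrt m)$ may depend on $B$ and $B'$.

**Lemma 4 (An Unrestricted Learner).** *For every $T$,*

$$R_T^*(P_\Gamma,\ell)\le\lambda T+\frac1\eta\log\sum_k|\mathcal C_k|e^{\eta V_k}.$$

*Proof.* We aggregate one expert for each $\sigma$, assuming binary labels by Lemma 1. Expert $\sigma$ runs Lemma 2(a) on each piece. It predicts $5/8$ at high points and $3/8$ at low points.

Given $f\in\mathcal F_{P_\Gamma}$, take $\sigma_i=\mathbf 1\{f(o_i)\ge1/2\}$, and let $k$ be its cut size. Then $f\ge1/2$ at high points and $f\le1/2$ at low points. By (2), each round at such a point contributes at most $\ell_0-1/10\le\lambda$ to the expert's regret against $f$. Its total regret against $f$ is thus at most $V_k+\lambda T$.

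Run exponential weights with prior proportional to $e^{\eta V_k}$ on each $\sigma\in\mathcal C_k$. Adding $\eta^{-1}\log(1/\nu_\sigma)$ to $V_k+\lambda T$ gives the bound. □

Let $\operatorname{ex}(p,q)=\mathbb E_{y\sim\operatorname{Ber}(p)}[\ell(q,y)-\ell(p,y)]$. It equals $(p-q)^2$ for squared loss and the Bernoulli divergence $\operatorname{kl}(p\|q)$ for log loss. Define $\rho$ by $p(0,\gamma)=1/2+\rho$, so that $0<\rho\le\gamma/2$.

**Lemma 5 (The Adversary).** *Let $\mathcal C_k\ne\emptyset$, and let $\sigma$ be uniform on $\mathcal C_k$. There is a random sequence of length $T_k$, independent of the learner and labeled by a binary isotonic function, with two properties.*

*(a) Its first $mB'$ queries are the middle points of the probes, in a fixed order. Given $\sigma$, their labels are independent, with mean $p_t=1/2+(2\sigma_i-1)\rho$ at a probe of vertex $i$.*

*(b) Every learner satisfies*

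$$\mathbb ER_{T_k}\ge\lambda T_k+V_k+\mathbb E\sum_{t\le mB'}\operatorname{ex}(p_t,\hat y_t)-O(\sqrt m).$$

*Proof.* Given $\sigma$, play the games of Lemma 2(b) independently on all pieces, making the first move of every probe first. A single point has value $v=\gamma$. So the first label in a probe has mean $p(0,\gamma)$ if $\sigma_i=1$ and $p(\gamma,0)$ otherwise. This is (a).

Given $\sigma$, the total length $S$ is a sum of $O(m)$ independent bounded variables, with mean $\tau_k$. Hence $\mathbb E|S-T_k|=O(\sqrt m)$. Truncate the sequence at $T_k$, or extend it by repeating its last example.

The best comparator has loss zero. In a round $t\le\min\{S,T_k\}$, the learner's conditional expected loss is that of $p_t$ plus $\operatorname{ex}(p_t,\hat y_t)\ge0$. Its loss in any later round is nonnegative. Finally, $\sum_{t\le S}\ell(p_t,y_t)=V_k+\lambda S$, and truncation removes $O(\sqrt m)$ from this sum in expectation. □

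**Proof of Theorem 1.** We show that a nearly minimax learner, run on labels drawn from its own predictions, samples large cuts.

*Constants.* Let $\alpha$ be as in (H), and let $\mathsf h$ be the binary entropy. Choose the constants in this order:

1. Choose $\gamma$ and $\delta<1/2$ so small that $\mathsf h(\delta)+2\gamma^2\le\alpha/10$ and $4\delta\le\alpha/2$.
2. Choose $B\ge2/(\alpha\beta)$.
3. Choose an odd $B'$ such that the majority of $B'$ independent $\operatorname{Ber}(1/2+\rho)$ labels is 1 with probability at least $1-\delta$.
4. Put $\varepsilon_0=\alpha/(40(1+12B+3B'))$, so that $4\varepsilon_0n\le\alpha m/10$.

*The learner predicts the probes well.* Let $k$ maximize $|\mathcal C_k|e^{\eta V_k}$. Comparison with a maximum cut gives

$$k\ge\mathrm{OPT}-\frac{m\log2}{\eta B\beta}\ge\mathrm{OPT}-\frac{\alpha m}2.\tag{3}$$

Suppose that a learner has the guarantee in the theorem, and run it on $(P_\Gamma,T_k)$. Since $R^*_{T_k}\le\ell_0T_k\le n$, its expected regret is at most $R^*_{T_k}+\varepsilon_0n$. The sum in Lemma 4 has at most $m+1$ terms, so Lemmas 4 and 5 give

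$$\mathbb E\sum_{t\le mB'}\operatorname{ex}(p_t,\hat y_t)\le\eta^{-1}\log|\mathcal C_k|+\varepsilon_0n+O(\sqrt m).$$

Let $q_t$ be the projection of $\hat y_t$ onto $[1/2-\rho,1/2+\rho]$. This interval contains $p_t$, so projection does not increase $\operatorname{ex}(p_t,\cdot)$. For $p,q$ in the interval,

$$\operatorname{kl}(p\|q)=\int_p^q\frac{z-p}{z(1-z)}\,dz\le\frac{2(p-q)^2}{1-4\rho^2}.$$

Thus $\operatorname{kl}(p_t\|q_t)\le(1+2\gamma^2)\,\eta\operatorname{ex}(p_t,\hat y_t)$ for both losses. It follows that

$$\mathbb E\sum_{t\le mB'}\operatorname{kl}(p_t\|q_t)\le\log|\mathcal C_k|+2\gamma^2m+4\varepsilon_0n+O(\sqrt m).\tag{4}$$

*From prediction to sampling.* Let $\mathbf y$ be the vector of the first $mB'$ labels. Write $\mathbb P_\sigma$ for its law given $\sigma$, and $\mathbb P$ for its unconditional law. Let $\mathbb Q$ be its law when each label is instead drawn from $\operatorname{Ber}(q_t)$. The first $mB'$ queries do not depend on $\sigma$, so we can sample $\mathbb Q$ by running the learner.

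Apply the chain rule for each value of the learner's random seed, and then use convexity of the divergence. The left side of (4) is at least

$$\mathbb E_\sigma\operatorname{KL}(\mathbb P_\sigma\|\mathbb Q)=I(\sigma;\mathbf y)+\operatorname{KL}(\mathbb P\|\mathbb Q).$$

Let $\hat\sigma_i$ be the majority label among the probes of vertex $i$. Under the adversary of Lemma 5, it differs from $\sigma_i$ with probability at most $\delta$. Fano's inequality for each coordinate gives $I(\sigma;\mathbf y)\ge\log|\mathcal C_k|-m\,\mathsf h(\delta)$. Therefore

$$\operatorname{KL}(\mathbb P\|\mathbb Q)\le\alpha m/5+O(\sqrt m).$$

Let $\mathcal E$ be the event that $\hat\sigma$ cuts at least $\mathrm{OPT}-\alpha m$ edges. The expected number of edges with a wrongly decoded endpoint is at most $2\delta m$. Markov's inequality and (3) give $\mathbb P(\mathcal E)\ge1/2$. By data processing,

$$\operatorname{KL}(\mathbb P\|\mathbb Q)\ge\tfrac12\log\frac1{\mathbb Q(\mathcal E)}-\log2.$$

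Hence $\mathbb Q(\mathcal E)\ge e^{-\alpha m/2}$ for large $m$.

*The algorithm.* For each of the at most $m+1$ candidates for $k$, draw $\lceil3e^{\alpha m/2}\rceil$ samples from the corresponding $\mathbb Q$. Return the largest decoded cut. Polynomially many bits of precision suffice for the coins. The algorithm succeeds with probability at least $2/3$ and takes time $e^{\alpha m/2}2^{\varepsilon_0n}\operatorname{poly}(m)=O(e^{\alpha m})$. This contradicts (H). □

**Proof of Theorem 2.** Maximizing the net regret over the horizons recovers OPT approximately. Take $B'=1$ and put $X=\max_k\{R^*_{T_k}(P_\Gamma,\ell)-\lambda T_k\}$. Lemma 5 at $k=\mathrm{OPT}$ and Lemma 4 give

$$V_0+B\beta\,\mathrm{OPT}-O(\sqrt m)\le X\le V_0+B\beta\,\mathrm{OPT}+m\log2.$$

Choose $B\ge3/(\alpha'\beta)$ and $\varepsilon_1=1/(4+12B)$. Estimates of the regrets within a factor $1+\varepsilon_1$ determine $X$ within $\varepsilon_1n\le m$. The number $V_0$ is explicit. For large $m$ we therefore obtain OPT within $3m/(B\beta)\le\alpha'm$, which is NP-hard. □

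## C THE STAGED POTENTIAL

We prove Theorem 3 in the order (b), (a), (c).

Call a function on $\mathbb R^N$ *admissible* if it is convex and supermodular and its subgradients lie in $\operatorname{conv}\mathcal S$. For a convex $V$, the last condition says that $V(\theta+d)-V(\theta)\le\max_{s\in\mathcal S}\langle d,s\rangle$ for all $\theta,d$.

Maximizing a jointly supermodular function over one lattice variable preserves supermodularity (Topkis, 1978). The Gumbel term is modular on $\mathcal S$, so $\Phi$ is admissible. Averages of translates preserve admissibility.

The operator $\mathsf C_c$ also preserves admissibility. Its definition gives convexity and the increment bound. Supermodularity follows from the form

$$\mathsf C_cV(\theta)=\max_y\{V(y)-|y-\theta+\tfrac c2\mathbf 1|^2/(2c)\}.$$

Each $W_j$ is thus a Gaussian smoothing of an admissible function. It is smooth, and its Hessian is bounded, positive semidefinite and entrywise nonnegative.

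Let $d\ge0$ be supported on one column. Write $\operatorname{var}_d(\pi)$ for the variance of $\langle d,s\rangle$ when $s\in\mathcal S$ is random with mean $\pi$. Since $s_{x,i}s_{x,j}=s_{x,\max\{i,j\}}$, this is a linear function of $\pi$ minus $\langle d,\pi\rangle^2$. For $\chi\in\mathbb R_+^N$ put

$$\omega_d(\chi)=\sum_{p,q}d_pd_q\min\{\chi_p,\chi_q\}.$$

This function is monotone, concave and positively homogeneous, and hence superadditive.

**Lemma 6 (One Noise Step).** *Let $V$ be admissible and $W=\mathsf N_jV$. Put $\pi=\nabla W(\theta)$ and $M=\nabla^2W(\theta)$. Then*

$$\mathbb E\operatorname{var}_d\big(\nabla V(\theta+\xi_j)\big)\le\operatorname{var}_d(\pi)-\Delta_j|Md|^2,\tag{5}$$

$$\Delta_j\,\omega_d(M\mathbf 1)\le\frac4A\operatorname{var}_d(\pi).\tag{6}$$

*Proof.* We integrate by parts in each of the two noises.

Put $\varphi=\langle d,\nabla V(\theta+\xi_j)\rangle$. The left side of (5) equals $\operatorname{var}_d(\pi)-\operatorname{Var}\varphi$. Gaussian integration by parts gives $\mathbb E[\varphi Z_j]=\sqrt{\Delta_j}\,Md$. Bessel's inequality then gives $\operatorname{Var}\varphi\ge\Delta_j|Md|^2$.

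Integration by parts in $\zeta_j$ gives

$$A\Delta_j(M\mathbf 1)_q=\mathbb E\big[\operatorname{sign}(\zeta_j)\,\partial_qV(\theta+\xi_j)\big]\le\chi_q:=\min\{\pi_q,1-\pi_q\},$$

because $0\le\partial_qV\le1$ and the sign has mean zero. It remains to show that $\omega_d(\chi)\le4\operatorname{var}_d(\pi)$.

Split the column according to whether $\pi_q\le1/2$. The kernel $\min\{\chi_p,\chi_q\}$ is positive semidefinite, so $\omega_d(\chi)$ is at most twice the sum of its two diagonal blocks. Within a column,

$$\operatorname{Cov}(s_p,s_q)=\min\{\pi_p,\pi_q\}\,(1-\max\{\pi_p,\pi_q\})\ge0.$$

For $p,q$ in the same block, this is at least $\frac12\min\{\chi_p,\chi_q\}$. Summing proves (6). □

**Lemma 7 (Curvature of a Forecast).** *Let $W$ be smooth and admissible, with all Hessian entries at most $1/2$. Put $V=\mathsf C_cW$ and $M'=\nabla^2(\mathsf N_jV)(\theta)$. There is a random point $Y$ with $\nabla W(Y)=\nabla V(\theta+\xi_j)$ almost surely such that $M=\nabla^2W(Y)$ has the following properties. The vector $\chi=M'\mathbf 1-\mathbb EM\mathbf 1$ is nonnegative, and for all cells $p,q$,*

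$$\big(M'-\mathbb E[M+cM^2]\big)_{pq}\le\tfrac c2\min\{\chi_p,\chi_q\}.$$

*Proof.* We use finite differences, which also account for jumps of the maximizer.

Let $V$ be differentiable at $\vartheta$. Let $u$ attain the maximum defining $V(\vartheta)$, and put $y(\vartheta)=\vartheta+c(u-\frac12\mathbf 1)$. Stationarity gives $u=\nabla W(y(\vartheta))$. With $u$ fixed, the maximized expression touches $V$ from below at $\vartheta$. Hence also $u=\nabla V(\vartheta)$.

Let $\epsilon>0$, and suppose that $V$ is differentiable at $\vartheta+\epsilon e_q$ as well. Put

$$g=\big(\nabla V(\vartheta+\epsilon e_q)-\nabla V(\vartheta)\big)/\epsilon.$$

Convexity and supermodularity give $g\ge0$. The points $y(\vartheta+\epsilon e_q)$ and $y(\vartheta)$ differ by $\epsilon(e_q+cg)$. If $\bar M$ is the average of $\nabla^2W$ over the segment between them, then $g=\bar M(e_q+cg)$.

The vector $w=g-\bar Me_q=c\bar Mg$ is therefore nonnegative, and $w=c\bar M^2e_q+c\bar Mw$. The entries of $\bar M$ are at most $1/2$, so

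$$g_p-(\bar M+c\bar M^2)_{pq}=c(\bar Mw)_p\le\tfrac c2\langle\mathbf 1,w\rangle,\qquad\langle\mathbf 1,w\rangle=\langle\mathbf 1,g\rangle-(\bar M\mathbf 1)_q\ge0.$$

Take $\vartheta=\theta+\xi_j$ and $Y=y(\vartheta)$, and let $\epsilon\to0$ along a sequence. Almost surely, $V$ is differentiable at all the points involved. The gradient of a convex function is continuous on its set of differentiability, so $\bar M\to M$ almost surely and boundedly. Also $\mathbb Eg\to M'e_q$, because $\mathsf N_jV$ is smooth.

Taking expectations and limits gives $\chi_q\ge0$ and the bound $\frac c2\chi_q$. Symmetry of the matrices gives the bound $\frac c2\chi_p$. □

**Proof of Theorem 3(b).** We prove a curvature bound by backward induction and then integrate it.

For a stage $j$ in epoch $i$, put $\kappa_j=1+\varepsilon+4(r-i)/A$. We claim that $M=\nabla^2W_j$ satisfies, everywhere and for every $d\ge0$ supported on one column,

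$$d^\top Md+c_j|Md|^2\le\kappa_j\operatorname{var}_d(\nabla W_j)+\Delta_j\,\omega_d(M\mathbf 1).\tag{7}$$

By (6), the claim implies

$$d^\top\nabla^2W_j\,d\le(1+2\varepsilon)\operatorname{var}_d(\nabla W_j).\tag{8}$$

Taking $d=e_q$ bounds the diagonal entries by $1/2$. Positive semidefiniteness then bounds all entries by $1/2$.

*The last stage.* Condition on the Gumbel variables outside the column of $d$. As a function of that column's scores, the expected maximum is a log-sum-exp over its levels. Its second derivative along $d$ is the conditional variance of $\langle d,s\rangle$ at the maximizer. Concavity of $\operatorname{var}_d$ gives

$$d^\top\nabla^2W_L(\theta)d\le\mathbb E\operatorname{var}_d(\nabla\Phi(\theta+\xi_L)).$$

Multiply the nonnegative right side by $1+\varepsilon$ and apply (5). This proves (7) for $j=L$.

*The inductive step.* Assume (7) for $j+1$. Apply Lemma 7 with $W=W_{j+1}$ and $c=c_{j+1}\le2\Delta_{j+1}$. In its notation,

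$$\begin{aligned}d^\top M'd&\le\mathbb E\big[d^\top Md+c_{j+1}|Md|^2\big]+\Delta_{j+1}\omega_d(\chi)\\&\le\kappa_{j+1}\mathbb E\operatorname{var}_d(\nabla W_{j+1}(Y))+\Delta_{j+1}\big(\mathbb E\omega_d(M\mathbf 1)+\omega_d(\chi)\big)\\&\le\kappa_{j+1}\big(\operatorname{var}_d(\nabla W_j)-\Delta_j|M'd|^2\big)+\Delta_{j+1}\omega_d(M'\mathbf 1).\end{aligned}$$

The last line uses (5), together with the concavity and superadditivity of $\omega_d$. Since $\kappa_{j+1}\Delta_j\ge c_j$, this proves (7) when both stages lie in one epoch. Otherwise $\Delta_{j+1}=2\Delta_j$. Then (6) absorbs the extra term $\Delta_j\omega_d(M'\mathbf 1)$ into the increase $\kappa_j-\kappa_{j+1}=4/A$.

*Integration.* We use the exponential change of variables of Anonymous (2026, Theorem 6), checking that only monotone directions occur. For $z\in[0,1]$ let

$$a_j(z)=\kappa^{-1}\log(1-z+ze^{\kappa a_j}),\qquad\psi(z)=\Psi(\theta+_xa(z)).$$

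The derivative $\dot a_j(z)$ is an increasing function of $a_j$, so it is monotone in $j$. The corresponding direction on the column is therefore $d$ or $-d$ for some $d\ge0$. Also $\ddot a_j=-\kappa\dot a_j^2$.

With moments taken under $\mu_x(\theta+_xa(z))$, inequality (8) gives

$$\psi'=\mathbb E\dot a,\qquad\psi''\le\kappa\operatorname{Var}\dot a-\kappa\,\mathbb E\dot a^2=-\kappa(\psi')^2.$$

Hence $e^{\kappa\psi}$ is concave. Its tangent at zero yields

$$e^{\kappa(\psi(1)-\psi(0))}\le1+\kappa\psi'(0)=\sum_j\mu_{x,j}(\theta)e^{\kappa a_j}.\qquad\square$$

**Lemma 8 (Paying for a Common Shift).** *Let $V$ be convex with subgradients in $[0,1]^N$. Let $S$ be a centered real random variable, and put $\mathsf SV(\theta)=\mathbb EV(\theta+S\mathbf 1)$. Then*

$$\mathsf C_c\mathsf SV\le V+N\,\mathbb E(|S|-c/4)_+.$$

*Proof.* The gain from the shift and the forecast penalty are both governed by the uncertainty of each coordinate.

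Fix $u$, and put $w=c(u-\frac12\mathbf 1)+S\mathbf 1$. Let $\pi$ be a measurable choice of subgradient at $\theta+w$, and let $\bar\pi=\mathbb E\pi$. Convexity gives $V(\theta+w)-V(\theta)\le\langle\pi,w\rangle$. Coordinate $q$ contributes to $\mathbb E\langle\pi,w\rangle-\frac c2|u|^2$ the amount

$$c\bar\pi_q(u_q-\tfrac12)-\tfrac c2u_q^2+\mathbb E[S\pi_q]\le-\tfrac c2\bar\pi_q(1-\bar\pi_q)+\mathbb E[S(\pi_q-\bar\pi_q)].$$

The last term is at most $\frac c4\mathbb E|\pi_q-\bar\pi_q|+\mathbb E(|S|-c/4)_+$. Since $\pi_q\in[0,1]$, we have $\mathbb E|\pi_q-\bar\pi_q|\le2\bar\pi_q(1-\bar\pi_q)$. Sum over $q$ and maximize over $u$. □

**Proof of Theorem 3(a).** Every operator defining $\Psi$ is monotone and fixes the functions $\langle\cdot,s\rangle$ for $s\in\mathcal S$. Since $\Phi\ge\langle\cdot,s\rangle$, the first claim follows.

For the second claim we reorder the operators. Define

$$\mathsf G_tV(\theta)=\mathbb EV(\theta+\sqrt tZ),\qquad\mathsf T_tV(\theta)=\log\mathbb E\exp V(\theta+\sqrt tZ-\tfrac t2\mathbf 1).$$

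We use four facts.

1. $\mathsf C_c\mathsf C_{c'}=\mathsf C_{c+c'}$, by convexity of $|u|^2$. Also $\mathsf T_t\mathsf T_{t'}=\mathsf T_{t+t'}$.
2. Averages over translations commute with one another. Any such average $\mathsf A$ satisfies $\mathsf C_c\mathsf A\le\mathsf A\mathsf C_c$, since a maximum of means is at most the mean of the maxima.
3. $\mathsf C_t\mathsf G_t\le\mathsf T_t$. To see this, shift $Z$ by $\sqrt t\,u$ in the definition of $\mathsf T_t$ and apply Jensen's inequality.
4. $\mathsf T_t$ preserves convexity, by Hölder's inequality, and it preserves the increment bound.

Let $\mathsf E_i$ be the product of $\mathsf C_{c_j}\mathsf N_j$ over the stages of epoch $i$. Then $\mathsf C_{c_1}\Psi=\mathsf E_1\cdots\mathsf E_r\Phi$. Let $S_i=(At_i/b)\sum_j\zeta_j$ be the total common shift in epoch $i$, with averaging operator $\mathsf S_i$.

Split each $\mathsf C_{c_j}$ as $\mathsf C_{\Delta_j}\mathsf C_{\varepsilon\Delta_j}$. Move the common shifts to the left and the factors $\mathsf C_{\varepsilon\Delta_j}$ to the right. Facts 1 to 3 give $\mathsf E_i\le\mathsf S_i\mathsf T_{t_i}\mathsf C_{\varepsilon t_i}$. Therefore

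$$\mathsf C_{c_1}\Psi\le\mathsf S_1\mathsf T_{t_1}(\mathsf C_{\varepsilon t_1}\mathsf S_2)\mathsf T_{t_2}\cdots(\mathsf C_{\varepsilon t_{r-1}}\mathsf S_r)\mathsf T_{t_r}\mathsf C_{\varepsilon t_r}\Phi.$$

Apply Lemma 8 from the right, first with $S=0$ and then to each parenthesized pair. Use also $\mathsf S_1V\le V+N\mathbb E|S_1|$. Taking $u=\frac12\mathbf 1$ shows that $\Psi\le\mathsf C_{c_1}\Psi+Nc_1/8$. Together these bounds give

$$\Psi(0)\le\mathsf T_\tau\Phi(0)+N\Big(\frac{c_1}8+\frac{\varepsilon t_1}8+\sum_{i=1}^r\mathbb E\big(|S_i|-\varepsilon t_i/8\big)_+\Big).\tag{9}$$

For $0<\upsilon\le1/2$ we have $\mathbb Ee^{\upsilon\zeta_j}\le e^{2\upsilon^2}$ and $y_+\le e^{\upsilon y}/\upsilon$. The choice $\upsilon=\varepsilon/(32A)$ gives

$$\mathbb E\big(|S_i|-\varepsilon t_i/8\big)_+\le t_i\,\frac{64A^2}{\varepsilon b}\exp\Big(-\frac{\varepsilon^2b}{512A^2}\Big)\le\frac{t_i\varrho}\tau.$$

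The last term of (9) is therefore at most $\frac32N\varrho$.

It remains to bound $\mathsf T_\tau\Phi(0)$. Let $X=\sqrt\tau Z-\frac\tau2\mathbf 1$ and $X_x(j)=\sum_{i\le j}X_{x,i}$. Split $X$ into two halves, and drop the order constraints for the half that accompanies the Gumbel noise:

$$\Phi(X)\le\max_F\tfrac12\langle X,s^F\rangle+\sum_x\log\sum_{j=0}^Ke^{X_x(j)/2}.$$

The coordinates of $X$ are independent, with $\mathbb Ee^{X_q}=1$ and $\mathbb Ee^{X_q/2}=e^{-\tau/8}$. Replacing the maximum by a sum gives

$$\mathbb Ee^{\Phi(X)}\le\sum_F\prod_x\sum_je^{-\tau|j-F(x)|/8}\le|\mathcal S|\Big(1+\frac2{e^{\tau/8}-1}\Big)^n\le|\mathcal S|\,e^{n\varrho}.$$

Thus $\Psi(0)\le H_P(K)+\frac52N\varrho=H_P(K)+\frac52\varepsilon n/h$. The poset has an antichain of at least $n/h$ points, so $H_P(K)\ge(n/h)\log2$. The claim follows. □

**Proof of Theorem 3(c).** We replace the expectations by sample averages, as in multistage stochastic programming (Shapiro & Nemirovski, 2005). Draw $J$ independent copies of each $\xi_j$ and of the Gumbel array. Let $\widehat\Psi$ be the result of using their empirical laws in Definition 2.

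*Accuracy.* All exact and empirical intermediate functions are convex with subgradients in $[0,1]^N$. They are therefore 1-Lipschitz in $\ell_1$, and each maximum over $u$ may be restricted to $[0,1]^N$.

The $\ell_1$ norms of the noises are subexponential with parameter $\operatorname{poly}(N,L)$. With probability at least $1-\delta/2$, all arguments reached by the recursion thus lie in a fixed cube around $\theta$ of radius $\operatorname{poly}(N,L)\log(J/\delta)$.

Consider one of the $L+1$ expectations, with its exact integrand. At a fixed argument, the integrand differs from its value at zero noise by at most the $\ell_1$ norm of the noise. Apply Bernstein's inequality and a union bound over an $\ell_1$ net of the cube with mesh $\delta/(4(L+1))$. For some $J=\operatorname{poly}(N,L,1/\delta)$, with probability at least $1-\delta/2$, all $L+1$ sample averages are within $\delta/(L+1)$ of their expectations throughout the cube.

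Averages and maxima do not enlarge uniform errors. The errors therefore add to at most $\delta$.

*The network.* Unfold the recursion into a $J$-ary tree of depth $L+1$. Each leaf chooses a vector $s\in\mathcal S$, and each node at depth $1\le j<L$ chooses a forecast $u$. The objective is an average over the leaves. A leaf contributes an affine function of its vector $s$, minus $\frac12c_{j+1}|u-s|^2$ for its ancestor at each such depth $j$.

The best forecast at a node is the mean of the leaf vectors below it. Its penalty is then a nonnegative multiple of the sum of the Hamming distances between those vectors. So $\widehat\Psi(\theta)$ is the maximum of an affine function of binary variables, minus nonnegative penalties for pairwise disagreements, subject to the implications defining $\mathcal S$.

This is one minimum cut on $NJ^{L+1}+2$ vertices. Use the network of Picard (1976), and add a pair of opposite arcs for each penalty. The objective is Lipschitz in its data, so rounding the data to inverse-polynomial accuracy suffices. □

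## D THE LEARNER

**Proof of Theorem 4.** On very fine grids the order can be ignored. On the others we telescope the staged potential. By Lemma 1, assume that the labels are binary.

*Fine grids.* Suppose that $K+1\ge(2h)^{1+1/\varepsilon}$. Rank each point by the longest chain ending at it. Give the $h$ ranks successive blocks of $\lfloor(K+1)/h\rfloor$ levels. Every choice of levels within these blocks is isotonic, so

$$H_P(K)\ge n\log\frac{K+1}{2h}\ge\frac{n\log(K+1)}{1+\varepsilon}.$$

Exponential weights run separately at each point has regret at most $n\log(K+1)/\eta$, which suffices.

*Exact predictions.* Otherwise use $\Psi$ with parameter $\varepsilon'=\varepsilon/11$, and put $\kappa=1+2\varepsilon'$. Now $\log K=O(\varepsilon^{-1}\log(2h))$, so $L=O(\varepsilon^{-8}\log^4(2h))$. Start from $\theta_1=0$, and set

$$\bar y_t=\operatorname{sub}(\mu_{x_t}(\theta_t)),\qquad\theta_{t+1}=\theta_t+_{x_t}a^t,\qquad a^t_j=-\frac\eta\kappa\big(\ell(z_j,y_t)-\ell(z_0,y_t)\big).$$

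Here level $j$ stands for the prediction $z_j$. The label is binary, so $a^t$ is monotone. By (1) and Theorem 3(b),

$$\ell(\bar y_t,y_t)-\ell(z_0,y_t)\le\frac\kappa\eta\big(\Psi(\theta_t)-\Psi(\theta_{t+1})\big).$$

Sum over $t$. For every isotonic $F$, Theorem 3(a) gives $\Psi(\theta_{T+1})\ge\langle\theta_{T+1},s^F\rangle=\sum_ta^t_{F(x_t)}$. The regret of the predictions $\bar y_t$ against $\mathcal F_G$ is therefore at most

$$\frac{\kappa\Psi(0)}\eta\le(1+2\varepsilon')(1+4\varepsilon')\frac{H_P(K)}\eta\le(1+10\varepsilon')\frac{H_P(K)}\eta.$$

*Computed predictions.* The scores do not depend on the predictions, and they can be recomputed from the observations to any required precision. The Hessian entries of $\Psi$ are at most $1/2$, so finite differences of the estimates in Theorem 3(c) approximate its gradient. The map $\operatorname{sub}$ is Lipschitz in the level distribution.

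In time $(NL/\delta_t)^{O(L)}$ we thus obtain $\tilde y_t\in[0,1]$ with $|\tilde y_t-\bar y_t|\le\delta_t$, except with probability $\delta_t$. Predict

$$\hat y_t=\frac{\tilde y_t+\delta_t}{1+2\delta_t}.$$

When the estimate is accurate, this costs at most $4\delta_t$ more than $\bar y_t$ under either loss. In every case its loss is at most $\log(3/\delta_t)$.

Take $\delta_t=(\varepsilon'/(Ct))^3$ for a large absolute constant $C$. The total expected excess is then at most $\varepsilon'/3\le\varepsilon'H_P(K)/\eta$. This proves both the regret bound and the running time. □
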